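# ON A SHORT PROOF OF THE CONVERGENCE ESTIMATE FOR NESTEROV'S METHOD ON A SQUARE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Convex problems in very few variables arise as duals of problems with few constraints, and as subproblems inside large-scale algorithms (see, for example, [1, 5]). The classical tools for them are cutting methods, such as the centre of gravity method and the ellipsoid method [2]. For a function of two variables on a square, Yu. E. Nesterov proposed a particularly simple cutting method (see [4], Exercise 1.5). It minimizes the function approximately along a midline, and the sign of one partial derivative then decides which half to remove.

D. A. Pasechnyuk and F. S. Stonyakin ([6], Theorem 1) gave a number of iterations and a line-search accuracy $\delta$ that make every point of the last square an $\varepsilon$-solution. The difficulty is that an inexact line search may remove the half containing the minimizer. Their proof distinguishes four cases, according to the gradient at the exact line minimizer and the position of the computed point. In the main case, an obtuse triangle of gradients shows that the whole gradient is small. The losses are then bounded using the diagonals of two kinds of rectangles and summed. The same scheme is used in [3] for a version of the method with a comparison oracle.

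The earlier result closest to our argument is Theorem 8 of [1]. It says that a cut keeps the minimizer if the component of the gradient normal to the cut is at least $M\delta$ in absolute value, where $M$ is the Lipschitz constant of the gradient. A separate stopping condition is introduced there for the case when this component is small. The idea of looking only at the normal component thus appears in [1]. The idea of following the minimum value over the remaining region comes from [6]. No result of either paper is used in our proof.

The main result of this note is a short proof of the theorem of [6], under the same hypotheses and with a better constant (Theorem 1). It rests on one observation: **the minimum of the function over the current rectangle, plus $M\delta$ times the semiperimeter of that rectangle, never increases.** This follows from a single application of the gradient inequality. There is no need to ask whether the cut was correct, whether the gradient is small, or whether the line minimizer is an endpoint, and there is no series to sum. The same proof covers inexact gradients (Remark 1) and cubes of any dimension (Remark 2). It also closes two gaps in the original argument (Remarks 4 and 5, Example 1). Its error term is sharp up to a factor of 4 (Example 2).

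Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and all rectangles and segments are closed.

## 2. Description of the method

Let $f$ be convex and differentiable on a square $\Pi\subset\mathbb R^2$ with side $R$. A *cut* of a rectangle $P\subset\Pi$ along one of its two midlines $l$ consists of the following steps.

1. Find a point $x_\delta\in l$ with $\|x_\delta-x_0\|\le\delta$, where $x_0$ is some minimizer of $f$ on $l$. This is what *accuracy $\delta$ in the argument* means.

2. Remove the half $Z$ of $P$ into which $\nabla f(x_\delta)$ points, and keep the other closed half $Q\supset l$. If the gradient is parallel to $l$, either half may be removed.

In every case, the unit normal $e$ to $l$ that points into $Z$ satisfies

$$
\langle\nabla f(x_\delta),e\rangle\ge0. \tag{1}
$$

One *iteration* is a horizontal cut of the current square, followed by a vertical cut of the remaining rectangle. After $n$ iterations, $K_0=\Pi$ has been reduced to a square $K_n$ with side $2^{-n}R$.

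If $\nabla f(x_\delta)=0$, then $x_\delta$ is an exact solution and the method may stop. It may also continue with either half, since (1) still holds.

## 3. Justification of the convergence rate estimate

We use two elementary facts:

$$
f(z)\ge f(x_0)+\langle\nabla f(x_0),z-x_0\rangle\qquad\forall z\in\Pi, \tag{2}
$$

$$
\langle\nabla f(x_0),z-x_0\rangle\ge0\qquad\forall z\in l. \tag{3}
$$

Both follow by letting $\tau\downarrow0$ in the quotient $\bigl(f(x_0+\tau(z-x_0))-f(x_0)\bigr)/\tau$. By convexity it is at most $f(z)-f(x_0)$, and for $z\in l$ it is nonnegative because $x_0$ minimizes $f$ on $l$. In particular, (3) holds even when $x_0$ is an endpoint of $l$.

Informally, nothing is gained by moving from $x_0$ along $l$, and at most $M\delta$ per unit length is gained by moving across $l$ into the removed half. So a cut costs at most $M\delta$ times the width it removes.

**Theorem 1.** *Let $f$ be a convex differentiable function on a square $\Pi\subset\mathbb R^2$ with side $R$, and suppose that for all $x,y\in\Pi$*

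$$
|f(x)-f(y)|\le L\|x-y\|,\qquad \|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|.
$$

*Then $n$ iterations with accuracy $\delta$ in the argument produce a square $K_n$ such that*

$$
f(x)-\min_\Pi f\le\frac{LR\sqrt2}{2^n}+2MR\delta\,(1-2^{-n})\qquad\forall x\in K_n. \tag{4}
$$

*In particular, let $\varepsilon>0$, let $n=\log_2\dfrac{2LR\sqrt2}{\varepsilon}$ be a positive integer, and let*

$$
\delta\le\frac{\varepsilon}{2MR\,(\sqrt2+\sqrt5)\left(1-\dfrac{\varepsilon}{LR\sqrt2}\right)}, \tag{5}
$$

*where any $\delta$ is allowed if the denominator vanishes. Then*

$$
f(x)-\min_\Pi f\le\varepsilon\qquad\forall x\in K_n.
$$

The second assertion is Theorem 1 of [6].

**Proof.** Write $s(P)$ for the semiperimeter of a rectangle $P$, that is, its width plus its height.

1. Consider any cut, in the notation of Section 2. By (1) and the Lipschitz condition on the gradient, $\langle\nabla f(x_0),e\rangle\ge-M\delta$. Every $z\in Z$ has the form $z=y+te$ with $y\in l$ and $0\le t\le h$, where $h=s(P)-s(Q)$. By (2) and (3),

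$$
f(z)\ \ge\ f(x_0)+\langle\nabla f(x_0),y-x_0\rangle+t\langle\nabla f(x_0),e\rangle\ \ge\ \min_Qf-M\delta h,
$$

since $x_0\in Q$. The last expression is also a lower bound for $f$ on $Q$, hence on all of $P$. Therefore

$$
\min_Qf+M\delta\,s(Q)\ \le\ \min_Pf+M\delta\,s(P). \tag{6}
$$

2. Inequality (6) holds at every cut, so

$$
\min_{K_n}f-\min_\Pi f\le M\delta\bigl(s(\Pi)-s(K_n)\bigr)=2MR\delta\,(1-2^{-n}). \tag{7}
$$

The values of $f$ on $K_n$ differ by at most $L\operatorname{diam}K_n=LR\sqrt2/2^n$. This proves (4).

3. For the second assertion, put $\theta=2^{1-n}=\varepsilon/(LR\sqrt2)$. If $n=1$, then $\varepsilon=L\operatorname{diam}\Pi$, and every point of $\Pi$ is an $\varepsilon$-solution. If $n\ge2$, then $\theta\le1/2$. The first term in (4) equals $\varepsilon/2$. By (5) and $3<\sqrt2+\sqrt5$, the second term satisfies

$$
MR\delta\,(2-\theta)\le3MR\delta\,(1-\theta)\le\varepsilon/2.\qquad\blacksquare
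$$

The proof is now complete. The rest of the note discusses its scope.

**Remark 1.** Suppose that each cut is decided by a vector $v$ with $\|v-\nabla f(x_\delta)\|\le\Delta$. Then $\langle v,e\rangle\ge0$ gives $\langle\nabla f(x_0),e\rangle\ge-(M\delta+\Delta)$. Hence (4), (6) and (7) hold with $M\delta+\Delta$ in place of $M\delta$. The corresponding quantity in Remark 2 of [6] is $M\delta+2\Delta$.

**Remark 2.** Item 1 of the proof does not depend on the dimension. Let $\Pi$ be a cube in $\mathbb R^d$. Let an iteration consist of one cut orthogonal to each axis, with $l$ the middle section of the current box (cf. the multidimensional dichotomy of [1]). Taking $s$ to be the sum of the $d$ side lengths, we obtain

$$
f(x)-\min_\Pi f\le\frac{LR\sqrt d}{2^n}+dMR\delta\,(1-2^{-n})\qquad\forall x\in K_n.
$$

**Remark 3.** The shape of the region enters through the representation $z=y+te$, which cannot be dropped. On the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, take $f(u,w)=-u-2w$, so that $M=0$. A cut along $u=1/2$ removes the left part and raises the minimum from $-2$ to $-3/2$. Thus the estimate does not extend to the modification for a triangle described in Section 6 of [6], whose first cut is of this kind.

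## 4. On the original argument and the sharpness of the estimate

There are two places where the proof above supplies something that the longer proof does not.

**Remark 4.** In the main case of the proof in [6], the loss of the minimizer leads to the bound $\|\nabla f(x_\delta)\|\le M\delta$. This uses the assumption, made there without loss of generality, that $x_0$ is not an endpoint of $l$. At an endpoint the bound can fail, as the next example shows. Our proof needs no bound on the size of the tangential component, because (3) gives its contribution the right sign.

**Example 1.** For $0<\delta<1/3$, consider on $[0,1]^2$ the function

$$
f(u,w)=u+\tfrac12\bigl(u-w+\tfrac12-\delta\bigr)^2 .
$$

Here $M=2$, and the only minimizer is $(0,\tfrac12-\delta)$. On the midline $w=\tfrac12$ the function increases with $u$, so $x_0=(0,\tfrac12)$, and $x_\delta=(\delta,\tfrac12)$ is admissible. Since $\nabla f(x_\delta)=(1,0)$, the method may remove the lower half and with it the minimizer. Yet both $\nabla f(x_\delta)$ and $\nabla f(x_0)=(1-\delta,\delta)$ have norm greater than $M\delta$.

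**Remark 5.** In item 5 of the proof in [6], the sum $\sum_{i=0}^{n-1}2^{-i}=2(1-2^{-n})$ is evaluated as $2(1-2^{1-n})$. With the correct value, and with $n\ge2$ and equality in (5), that argument bounds the left side of (7) only by

$$
\frac{\varepsilon}{2}\cdot\frac{1-2^{-n}}{1-2^{1-n}},
$$

which exceeds the required $\varepsilon/2$. Charging each cut for a width instead of a diagonal replaces the constant $\sqrt2+\sqrt5$ by $2$. This gain is what lets us prove the theorem with $\delta$ exactly as stated in [6].

The constant $2$ in (7) cannot be replaced by anything smaller than $1/2$.

**Example 2.** Let $M>0$ and $0<\delta\le2^{-n}R$. On $\Pi=[0,R]^2$ consider

$$
f(u,w)=\frac M4(u-w)^2+\frac{M\delta}2\,w .
$$

This function is convex, its gradient is $M$-Lipschitz, and $\min_\Pi f=0$. Suppose that one of the first $n$ iterations starts from a square $[a,R]^2$ with centre $(c,c)$. Then $c+\delta\le R$.

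On the horizontal midline the minimizer is $(c,c)$. At the admissible point $(c+\delta,c)$ the gradient is $(M\delta/2,0)$, so the lower half may be removed. On the vertical midline $\{c\}\times[c,R]$ the minimizer is again $(c,c)$. The gradient there is $(0,M\delta/2)$, so the left half may be removed, leaving $[c,R]^2$.

By induction, the method may end with $K_n=[(1-2^{-n})R,\,R]^2$. In that case

$$
\min_{K_n}f-\min_\Pi f=\tfrac12MR\delta\,(1-2^{-n}).
$$

## 5. Conclusion

The convergence theorem for Nesterov's method on a square follows from the monotonicity of $\min_Pf+M\delta\,s(P)$. This monotonicity needs only the gradient inequality, the first-order optimality condition on a segment, and the Lipschitz condition for the normal derivative along that segment. The resulting estimate (4) holds for all $n$ and $\delta$, and it contains the theorem of [6] with its stated parameters.

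By (7) and Example 2, the best constant in front of $MR\delta\,(1-2^{-n})$ in (7) lies between $1/2$ and $2$. We have not determined its exact value.

## References

Statements in [1] and [6] are numbered as in the arXiv texts.

[1] Alkousa M. S., Gasnikov A. V., Gladin E. L., Kuruzov I. A., Pasechnyuk D. A., Stonyakin F. S. Solving strongly convex-concave composite saddle-point problems with low dimension of one group of variable. *Sbornik: Mathematics* 214:3 (2023), 285–333. arXiv:2010.02280.

[2] Bubeck S. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning* 8:3–4 (2015), 231–357.

[3] Chervonenkis B., Krasnov A., Gasnikov A., Lobanov A. Nesterov's method of dichotomy via Order Oracle: The problem of optimizing a two-variable function on a square. 2024. arXiv:2409.11077.

[4] Gasnikov A. V. *Modern Numerical Optimization Methods. Universal Gradient Descent.* Moscow: MIPT, 2018 (in Russian). arXiv:1711.00394.

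[5] Kuruzov I., Stonyakin F. On some versions of subspace optimization methods with inexact gradient information. 2024. arXiv:2407.01051.

[6] Pasechnyuk D. A., Stonyakin F. S. One method for minimization a convex Lipschitz-continuous function of two variables on a fixed square. *Computer Research and Modeling* 11:3 (2019), 379–395 (in Russian). arXiv:1812.10300.
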